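# A short proof of consistency for variable selection in model-based discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis, Celeux and Martin-Magniette use a BIC-like criterion to sort the predictors of a Gaussian classifier into relevant, redundant and independent variables. A short, self-contained proof of their consistency theorem is given, including the identifiability theorem on which it rests. The variable roles are read directly from the density. Consistency then follows from one likelihood inequality, valid for all Gaussian classification densities at once. Neither the identifiability of mixtures nor the compactness of the parameter sets is needed, and the theorem is obtained under a weaker assumption than the original one.

*AMS subject classification:* 62H30

*Keywords:* Variable selection; Gaussian classification models; Identifiability; Consistency; BIC

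## 1. Introduction

A Gaussian classifier describes each class by a mean vector and a variance matrix. The number of parameters grows quickly with the number of predictors, so it is useful to know which predictors carry information on the class.

Raftery and Dean [12] treated this question as a choice between models for all the variables. In discriminant analysis, Zhang and Wang [14] showed that BIC with backward elimination recovers the smallest set of relevant predictors. Maugis et al. [8], building on their clustering model [6], further divided the remaining predictors into redundant and independent ones and allowed constraints on the variance matrices. Their main theoretical result is that a BIC-like criterion recovers this whole structure. Ho et al. [5] give related results for clustering with missing data.

The proof in [8] has two parts. Identifiability is obtained by summing over the labels and applying the theorem of [6] for Gaussian mixtures. The maximized loglikelihoods are then shown to converge, by means of a compactness assumption, three pairs of envelope bounds and a general convergence proposition. The proof of that proposition, the details of its application and a direct identifiability proof are deferred to the report [7], which is cited here as described in [8]. More general consistency theorems exist, from Haughton [4] for exponential families to Nguyen [9] for compact parameter sets under Lipschitz and second-order conditions. Nguyen and Hirose [10] recently treated compact classes of Gaussian covariance matrices by empirical process localization.

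The aim of this note is to replace both parts of the proof by elementary arguments. For identifiability, the labels are kept: the relevant variables are those on which the ratios of class densities depend. For consistency, no estimator or maximized likelihood needs to converge. Every loglikelihood ratio lies in one finite-dimensional space, where its norm is controlled by the Kullback–Leibler divergence, and this bounds the criterion of every competing model.

The ingredients are classical. The finite-dimensional structure of exponential families underlies the work of Schwarz [13] and Haughton [4]. The norm bound is a version of an inequality of Pinsker [11], given with a better constant by Barron [1], and is reproved below. The description of the relevant variables is in the spirit of the smallest relevant set of [14]. The contribution is the short argument obtained by combining them.

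Sections 2 and 3 recall the models and the criterion. Section 4 states the results and Section 5 discusses them. Appendices A and B contain the whole proof of the two theorems of [8]. Appendix C, which is not needed for that proof, compares the assumptions.

## 2. The model collection

The training sample consists of independent copies $(\mathbf x_i,z_i)$, $1\le i\le n$, of a pair $(\mathbf x,z)\in\mathbb R^Q\times\{1,\dots,K\}$ with density $h$. Vectors are written as rows, and $\Phi(\cdot\mid\mu,\Sigma)$ is the Gaussian density. Let $\mathcal G$ be the set of all densities
$$
f(\mathbf x,k)=p_k\,\Phi(\mathbf x\mid\nu_k,\Delta_k),
$$
where the proportions $p_k$ are positive. All variance matrices are positive definite.

A model is a quadruplet $M=(m,r,l,\mathbf V)$ with $\mathbf V=(S,R,U,W)$. The relevant variables $S\neq\emptyset$, the redundant variables $U$ and the independent variables $W$ partition $\{1,\dots,Q\}$. The set of regressors $R\subseteq S$ is empty exactly when $U$ is. The densities of $M$ are
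$$
f(\mathbf x,k\mid M,\theta)=p_k\,\Phi(\mathbf x^S\mid\mu_k,\Sigma_k)\,\Phi(\mathbf x^U\mid a+\mathbf x^R\beta,\Omega)\,\Phi(\mathbf x^W\mid\gamma,\tau),\tag{1}
$$
where $\theta=((p_k,\mu_k,\Sigma_k)_k,a,\beta,\Omega,\gamma,\tau)$ and

- $(\Sigma_1,\dots,\Sigma_K)$ has the form $m$, one of the 14 forms of [2] obtained by constraining volumes, shapes and orientations, the unconstrained form included;
- $\Omega$ has the form $r$, which is spherical, diagonal or general;
- $\tau$ has the form $l$, which is spherical or diagonal.

The collection of models is finite, and every density (1) belongs to $\mathcal G$.

As in [8], the parameter set $\Theta_M$ consists of the vectors $\theta$ satisfying three conditions.

**(C1)** For every $s\subsetneq S$, the conditional law of $\mathbf x^{S\setminus s}$ given $\mathbf x^s$ is not the same in all classes. That is, two classes differ in the intercept, the coefficient matrix or the residual variance matrix of this regression.

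**(C2)** If $U\neq\emptyset$, the matrix $\beta$ has no zero row and no zero column.

**(C3)** The forms $r$ and $l$ are the most restrictive ones satisfied by $\Omega$ and $\tau$. An empty matrix counts as spherical.

Two conventions are not spelled out in [8], but its identifiability statement requires them. First, $s=\emptyset$ is allowed in (C1). This matters only when $S$ is a singleton, where it excludes identical classes. Second, each tuple $(\Sigma_1,\dots,\Sigma_K)$ is assigned to a single form $m$, say the most parsimonious one it satisfies, with ties broken in a fixed order. Otherwise equal spherical matrices would have all 14 forms.

## 3. Model selection criterion

Let $\Xi_M$ be the number of free parameters of $M$. The selected model $\hat M$ is any maximizer of
$$
\operatorname{crit}(M)=2\sup_{\theta\in\Theta_M}\sum_{i=1}^n\ln f(\mathbf x_i,z_i\mid M,\theta)-\Xi_M\ln n.\tag{2}
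$$
By the factorization (1), this is the sum of the three BIC terms used in [8]. It is written with a supremum so that the maximum likelihood estimator need not exist. Models with $\Theta_M=\emptyset$ are discarded.

## 4. Theoretical properties

### 4.1. Identifiability

**Theorem 1.** *Let $\theta\in\Theta_M$ and $\theta^\star\in\Theta_{M^\star}$. If $f(\cdot\mid M,\theta)=f(\cdot\mid M^\star,\theta^\star)$, then $M=M^\star$ and $\theta=\theta^\star$.*

This is Theorem 1 of [8]. It is proved in Appendix A.

### 4.2. Consistency

Expectations are taken under $h$, and $\mathrm{KL}[h,f]=\mathbb E\ln(h/f)$. The assumptions of [8] are the following.

**(H1)** There are a model $M_0=(m_0,r_0,l_0,\mathbf V_0)$ and a parameter $\theta_0\in\Theta_{M_0}$ such that $h=f(\cdot\mid M_0,\theta_0)$.

**(H2)** For every $M$, the minimizer $\theta_M^\star$ of $\mathrm{KL}[h,f(\cdot\mid M,\theta)]$ over $\Theta_M$ and the maximum likelihood estimator lie in a compact set $\Theta'_M\subseteq\Theta_M$. On this set the parameters are bounded, and the proportions and eigenvalues are bounded away from zero.

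Set
$$
\delta_M=\inf_{\theta\in\Theta_M}\mathrm{KL}[h,f(\cdot\mid M,\theta)].
$$
Under (H1) and (H2), this infimum is attained at $\theta_M^\star$. For $M\neq M_0$, Theorem 1 gives $f(\cdot\mid M,\theta_M^\star)\neq h$, so $\delta_M>0$. The following assumption is therefore weaker than (H2).

**(H2′)** Every model $M\neq M_0$ satisfies $\delta_M>0$ or $\Xi_M>\Xi_{M_0}$.

**Theorem 2.** *Under (H1) and (H2′), and in particular under (H1) and (H2),*
$$
P(\hat M=M_0)\underset{n\to\infty}{\longrightarrow}1 .
$$

This contains Theorem 2 of [8] and is proved in Appendix B. Theorem 1 enters only through the uniqueness of $M_0$. If that uniqueness is taken as part of (H1), as it is worded in [8], the two conventions of Section 2 are not needed for Theorem 2.

### 4.3. Scope of the assumptions

The next complement shows what is gained by passing from (H2) to (H2′). A density of $\mathcal G$ is identified here with the vector $(p_k,\nu_k,\Delta_k)_k$.

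**Proposition 3.** *Assume (H1).*

1. *If $M_0$ has a redundant or an independent variable, then (H2) fails.*
2. *The densities $h$ of $M_0$ for which (H2′) fails lie in a semialgebraic set of dimension less than $\Xi_{M_0}$.*

The proof is in Appendix C. The first conclusion can be avoided by reading (H2) as a restriction of all optimizations to compact sets $\Theta'_M$, with $\theta_0\in\Theta'_{M_0}$. The proof of Theorem 2 covers that reading too, with $\Theta'_M$ in place of $\Theta_M$ throughout.

## 5. Discussion

Both simplifications come from the labels being observed. The class densities can be compared directly, so no mixture has to be identified. Each log-density is quadratic within each class, so finitely many sample moments control all the likelihoods. The only probabilistic tools left are the variance of a sample mean and Markov's inequality, and the 14 variance forms never have to be examined.

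The proof also bounds the probability of a wrong selection, by $O(1/n)$ when all competing models have $\delta_M>0$ and by $O(1/\ln n)$ under (H2′). As in [8], the result concerns fixed $Q$ and $K$ and the global maximizer of the criterion, not the output of a stepwise search. The argument does not extend to clustering, where the log-densities do not span a finite-dimensional space.

## Appendix A. Proof of identifiability

**Proof of Theorem 1.** It suffices to recover $M$ and $\theta$ from the density $f$ in (1). The ratios
$$
\frac{f(\mathbf x,k)}{f(\mathbf x,k')}=\frac{p_k\,\Phi(\mathbf x^S\mid\mu_k,\Sigma_k)}{p_{k'}\,\Phi(\mathbf x^S\mid\mu_{k'},\Sigma_{k'})}
$$
involve no variable outside $S$. Suppose that none of them depends on $x^j$, for some $j\in S$, and let $s=S\setminus\{j\}$. For each fixed $\mathbf x^s$, the $K$ functions $x^j\mapsto\Phi(\mathbf x^S\mid\mu_k,\Sigma_k)$ are then proportional, hence equal after normalization. So the law of $x^j$ given $\mathbf x^s$ is the same in all classes, contrary to (C1). Thus $S$ is exactly the set of variables on which some ratio depends.

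The law of $(\mathbf x^S,z)$ now determines every $p_k$, $\mu_k$ and $\Sigma_k$. Given $\mathbf x^S$, the vector $(\mathbf x^U,\mathbf x^W)$ has mean $(a+\mathbf x^R\beta,\gamma)$ and block diagonal variance matrix $\operatorname{diag}(\Omega,\tau)$. By (C2), $U$ consists of the variables outside $S$ whose conditional mean is not constant, and $R$ consists of the variables on which at least one of these means depends. The set $W$ is the complement of $S\cup U$.

The same conditional moments then give $a,\beta,\gamma,\Omega$ and $\tau$. Finally, $r$ and $l$ are determined by (C3), and $m$ is the form assigned to $(\Sigma_1,\dots,\Sigma_K)$. □

## Appendix B. Proof of consistency

**Proof of Theorem 2.** Let $\mathcal E$ be the finite-dimensional space of functions $q(\mathbf x,k)$ that are, for each $k$, polynomials of degree at most two in $\mathbf x$. Since $h\in\mathcal G$ is positive and has all moments, $\|q\|=\mathbb E|q(\mathbf x,z)|$ is a norm on $\mathcal E$. Put
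$$
\mathbb P_nq=\frac1n\sum_{i=1}^nq(\mathbf x_i,z_i),\qquad
\varepsilon_n=\sup_{q\in\mathcal E,\ \|q\|\le1}|\mathbb P_nq-\mathbb Eq|.
$$
In a fixed basis $e_1,\dots,e_d$ of $\mathcal E$, the coordinates are bounded on the unit ball by some constant $C$. Hence $\varepsilon_n\le C\sum_j|\mathbb P_ne_j-\mathbb Ee_j|$, and
$$
\mathbb E\,\varepsilon_n^2\le\frac cn,\qquad c=C^2d\sum_{j=1}^d\operatorname{Var}(e_j)<\infty.\tag{B.1}
$$

By (H1), $\operatorname{crit}(M_0)\ge2n\,\mathbb P_n\ln h-\Xi_{M_0}\ln n$. When $\varepsilon_n\le1/4$, Lemma 4 below therefore gives, for every $M\ne M_0$,
$$
\operatorname{crit}(M)-\operatorname{crit}(M_0)\le16n\varepsilon_n^2-\bigl[n\delta_M+(\Xi_M-\Xi_{M_0})\ln n\bigr].
$$
By (H2′), each bracket tends to $+\infty$. So does their minimum $g_n$ over the finitely many models $M\neq M_0$. Once $g_n>0$, Markov's inequality and (B.1) yield
$$
P(\hat M\neq M_0)\le P(\varepsilon_n>1/4)+P(16n\varepsilon_n^2\ge g_n)\le\frac{16c}{n}+\frac{16c}{g_n}\longrightarrow0.\qquad\square
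$$

**Lemma 4.** *If $\varepsilon_n\le1/4$, then every $f\in\mathcal G$ satisfies*
$$
\mathbb P_n\ln(f/h)\le-\tfrac12\,\mathrm{KL}[h,f]+8\varepsilon_n^2 .
$$

**Proof.** Let $q=\ln(f/h)$ and $D=\mathrm{KL}[h,f]$. Then $q\in\mathcal E$, $\mathbb Eq=-D$ and $\mathbb Ee^q=1$. With $u_+=\max(u,0)$, the inequality $u_+^2\le2(e^u-1-u)$ holds for all real $u$. Thus $(\mathbb Eq_+)^2\le\mathbb E(q_+^2)\le2D$. Since $|q|=-q+2q_+$,
$$
\|q\|\le D+\sqrt{8D}.\tag{B.2}
$$
By the definition of $\varepsilon_n$,
$$
\mathbb P_nq\le\mathbb Eq+\varepsilon_n\|q\|\le-D+\varepsilon_nD+\varepsilon_n\sqrt{8D}.
$$
The result follows from $\varepsilon_nD\le D/4$ and $\varepsilon_n\sqrt{8D}\le D/4+8\varepsilon_n^2$. □

## Appendix C. Proof of the comparison of assumptions

**Proof of Proposition 3.** *Part 1.* Condition (C1) forces $K\ge2$. For $t>0$, let $h_t\in\mathcal G$ be obtained from $h$ by replacing $\Delta_1$ with $t\Delta_1$. For each $s\subsetneq\{1,\dots,Q\}$, consider the regression of the other variables on $\mathbf x^s$. Its residual variance matrix in class 1 is multiplied by $t$, so it equals that of class 2 for at most one value of $t$.

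Hence, for all but finitely many $t$, the density $h_t$ satisfies (C1)–(C3) in some model with $S=\{1,\dots,Q\}$. There are finitely many such models, none of them is $M_0$, and $\mathrm{KL}[h,h_t]\to0$ as $t\to1$. One of them therefore has $\delta_M=0$. By Section 4.2, this is incompatible with (H2).

*Part 2.* The following facts are taken from [3, Sections 2.2 and 2.8]. A set defined by a formula built from polynomial equalities, inequalities and quantifiers over real variables is semialgebraic. Its image under a polynomial map is semialgebraic, of no larger dimension. A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.

The variance forms and Conditions (C1)–(C3) are given by such formulas, and $(p_k,\nu_k,\Delta_k)_k$ is a polynomial function of $\theta$. The set $\mathcal G_M=\{f(\cdot\mid M,\theta):\theta\in\Theta_M\}$ is thus semialgebraic, of dimension at most $\Xi_M$.

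If (H2′) fails, some $M\neq M_0$ has $\delta_M=0$ and $\Xi_M\le\Xi_{M_0}$. By (B.2), $\ln h$ is a limit in $\mathcal E$ of functions $\ln f$ with $f\in\mathcal G_M$. The parameters $(p_k,\nu_k,\Delta_k)_k$ depend continuously on the coefficients of $\ln f$, so $h\in\overline{\mathcal G_M}$. By Theorem 1, $h\notin\mathcal G_M$. Therefore $h$ belongs to the finite union
$$
\bigcup_{M:\ \Xi_M\le\Xi_{M_0}}\bigl(\overline{\mathcal G_M}\setminus\mathcal G_M\bigr),
$$
which is semialgebraic of dimension less than $\Xi_{M_0}$. □

## References

[1] A.R. Barron, Entropy and the central limit theorem, The Annals of Probability 14 (1986) 336–342.

[2] H. Bensmail, G. Celeux, Regularized Gaussian discriminant analysis through eigenvalue decomposition, Journal of the American Statistical Association 91 (1996) 1743–1748.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

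[4] D.M.A. Haughton, On the choice of a model to fit data from an exponential family, The Annals of Statistics 16 (1988) 342–355.

[5] B.H. Ho, L. Nguyen Chi, T. Nguyen, B.T. Nguyen, V.H. Hoang, C. Drovandi, A unified framework for variable selection in model-based clustering with missing not at random, arXiv:2505.19093, 2025.

[6] C. Maugis, G. Celeux, M.-L. Martin-Magniette, Variable selection in model-based clustering: A general variable role modeling, Computational Statistics and Data Analysis 53 (2009) 3872–3882.

[7] C. Maugis, G. Celeux, M.-L. Martin-Magniette, Variable selection in model-based discriminant analysis, Technical Report RR-7290, INRIA, 2010.

[8] C. Maugis, G. Celeux, M.-L. Martin-Magniette, Variable selection in model-based discriminant analysis, Journal of Multivariate Analysis 102 (2011) 1374–1387.

[9] H.D. Nguyen, PanIC: consistent information criteria for general model selection problems, arXiv:2303.03649, 2023.

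[10] H.D. Nguyen, K. Hirose, Consistency of the Bayesian information criterion for model selection in exploratory factor analysis, arXiv:2604.07998, 2026.

[11] M.S. Pinsker, Information and Information Stability of Random Variables and Processes, Holden-Day, San Francisco, 1964.

[12] A.E. Raftery, N. Dean, Variable selection for model-based clustering, Journal of the American Statistical Association 101 (2006) 168–178.

[13] G. Schwarz, Estimating the dimension of a model, The Annals of Statistics 6 (1978) 461–464.

[14] Q. Zhang, H. Wang, On BIC's selection consistency for discriminant analysis, Statistica Sinica 21 (2011) 731–740.
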